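# Non-Mercer Kernels Without Local Optima: The Exact Threshold for a Unique SVM Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Support Vector Machine trained with a non-Mercer kernel is usually guaranteed a unique optimum only when its Gram matrix happens to be positive definite. We show that uniqueness can last much longer than positiveness. Take the Gram matrix of a universal Mercer kernel on $\ell$ examples, add Gaussian errors of standard deviation $\sigma$ to its entries, and add $\lambda$ to its diagonal. This matrix stops being positive definite at $\lambda=2\sigma\sqrt\ell$. We prove that the SVM dual keeps exactly one stationary point down to $\lambda=2\sigma\sqrt{\delta\ell}$, where $\delta\le1/2$ is an explicit measure of the overlap of the two classes. Below that value the hard margin dual is unbounded. The result is stable under arbitrary small perturbations, and it applies to matching kernels in a model of high-dimensional clutter. The proof also establishes the threshold predicted for symmetric random Lotka–Volterra systems.

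## 1 Introduction

Matching local features is a natural way to compare two images, but it does not define a Mercer kernel [24]. The SVM dual may then be non-concave, and a solver can only promise a stationary point [16].

Boughorbel, Tarel and Fleuret [6] proposed to treat this difficulty statistically. They tuned the kernel until its Gram matrix was diagonally dominant with high probability, and they gave up some accuracy to do so. Positiveness was a means to an end: they wanted a guarantee that training reaches a unique optimum. We ask whether this guarantee can hold when the Gram matrix is far from positive definite.

We answer the question for a Mercer kernel perturbed by noise. With the notation of the abstract, put $\kappa=\lambda/(\sigma\sqrt\ell)$. For large $\ell$ there are three regimes.

| Range | Gram matrix | Hard margin dual |
|---|---|---|
| $\kappa>2$ | positive definite | one stationary point |
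| $2\sqrt\delta<\kappa<2$ | order $\ell$ negative eigenvalues | one stationary point |
| $\kappa<2\sqrt\delta$ | order $\ell$ negative eigenvalues | unbounded |

The problem thus goes directly from a unique optimum to no optimum, with no range of spurious local optima in between. This holds for every distribution with positive Bayes risk. The number $\delta$ tends to zero with that risk, so easier tasks tolerate more indefiniteness. The uniqueness statement also covers soft margins.

The model is defined in §2. In §3 we discuss earlier work, prove a lemma on approximate stationary points, and deduce the main theorem. Its consequences are given in §4.

## 2 Learning With a Perturbed Gram Matrix

### 2.1 The Model

Let $\mathcal X$ be a compact metric space, and let $k$ be a continuous Mercer kernel with $k(x,x)\le1$. We assume that $k$ is universal [22]: its reproducing space $H$ is dense in $C(\mathcal X)$. The RBF kernel is an example. Fix a countable set $H_0\subset H$ that is dense in $C(\mathcal X)$.

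The examples $(x_i,y_i)_{i\le\ell}$ are independent copies of $(X,Y)\in\mathcal X\times\{\pm1\}$. Put $\eta(x)=P(Y=1\mid X=x)$. We assume that the Bayes risk $R=E\min(\eta(X),1-\eta(X))$ is positive.

Let $W$ be a GOE matrix independent of the examples. That is, $W$ is symmetric with independent centered Gaussian entries, of variance $1/\ell$ above the diagonal and $2/\ell$ on it. The SVM receives the matrix

$$G=K+s\,(\kappa I+W+\Delta),\qquad K=(k(x_i,x_j))_{i,j},\qquad s=\sigma\sqrt\ell. \tag{1}$$

Here $\kappa>0$ is fixed, and $\Delta$ is a symmetric remainder that may depend on everything else. We assume that $s$ is bounded away from $0$ and that $s=o(\ell)$. This allows a fixed $\sigma$, and it also allows a fixed ridge $\lambda=\kappa s$. The ridge may come from the kernel's own diagonal or from an $L_2$ soft margin.

For $C\in(0,\infty]$, the dual problem is

$$\max\ \sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jG_{ij}\qquad\text{subject to}\quad 0\le\alpha_i\le C,\quad\sum_iy_i\alpha_i=0. \tag{2}$$

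A *stationary point* is a point that satisfies the Karush–Kuhn–Tucker conditions. Saddle points are included.

On $\mathbb R^\ell$ we use the normalized product $\langle u,v\rangle=\ell^{-1}\sum u_iv_i$ and its norm $|u|$. Functions and products of vectors act coordinatewise. The vector $u_S$ equals $u$ on $S$ and $0$ elsewhere. The operator norm is $\|\cdot\|$.

### 2.2 The Overlap of the Classes

For a standard Gaussian variable $Z$, put

$$w_0(t)=P(t+Z>0),\qquad w_1(t)=E(t+Z)_+,\qquad w_2(t)=E(t+Z)_+^2.$$

Then $w_2'=2w_1$, $w_1'=w_0$, $w_2=w_0+tw_1$ and $w_1>tw_0$.

For $p\in[0,1]$ and $\tau\ge0$, the function $g\mapsto p\,w_2(\tau-g)+(1-p)\,w_2(\tau+g)$ has a unique minimizer $g_p(\tau)$ in $[-\infty,\infty]$, with the convention $0\cdot\infty=0$. The minimizer has the sign of $2p-1$ and is finite when $0<p<1$. Define

$$T_\tau=\tau-Yg_{\eta(X)}(\tau),\qquad\psi(\tau)=Ew_2(T_\tau),\qquad\varphi(\tau)=Ew_0(T_\tau).$$

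The *overlap* is

$$\delta=\psi(0)=\inf_h E\,(Z-Yh(X))_+^2\in(0,\tfrac12], \tag{3}$$

where $h$ ranges over measurable functions and $Z$ is independent of $(X,Y)$.

**Lemma 1.**

1. *$\psi(\tau)=\inf_{h\in H_0}Ew_2(\tau-Yh(X))$.*
2. *$\varphi(\tau)\ge\delta$, and $\sqrt\psi+\varphi/\sqrt\psi$ is strictly increasing in $\tau$.*
3. *For each $\tau>0$, some $h\in H_0$ satisfies $\tau^2E[(1-Yh(X))^2w_0(T_\tau)]<\psi(\tau)-\varphi(\tau)$.*

*Proof.* For part 1, truncate $g_{\eta(x)}(\tau)$, use dominated convergence, and approximate the truncated function in $L^2$ by elements of $H_0$.

For the other parts, condition on $\eta(X)=p$, and write $\psi_p,\varphi_p$ for the conditional expectations. If $p\in\{0,1\}$, then $T_\tau=-\infty$ and all terms vanish. Since $R>0$, the case $0<p<1$ has positive probability. In that case let $t_\pm=\tau\mp g_p(\tau)$. Minimality gives

$$p\,w_1(t_+)=(1-p)\,w_1(t_-)=:m,$$

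so that $\psi_p-\varphi_p=2\tau m$ and $\psi_p'=4m$.

Put $b_+=p\,w_0(t_+)$, $b_-=(1-p)\,w_0(t_-)$ and $B=1/b_++1/b_-$. The inequality $w_1>tw_0$ gives $m/b_\pm>t_\pm$, hence $mB>2\tau$. Differentiating $t_++t_-=2\tau$ gives $m'=2/B$. Therefore

$$\varphi_p'=2(m-2\tau/B)>0.$$

So $\psi$ and $\varphi$ increase strictly, with $\psi\ge\varphi$ and $\varphi(0)=\delta$. Part 2 follows, because $\rho+\varphi/\rho$ increases with $\rho$ for $\rho\ge\sqrt\varphi$.

Finally, $b_+(1-h)^2+b_-(1+h)^2$ has minimum $4/B$, attained at a point of $[-1,1]$, and $4\tau^2/B<2\tau m$. Integrating over $X$ and approximating this bounded minimizer in $L^2$ proves part 3. □

## 3 Statistical Uniqueness

### 3.1 Known Results

The probability that a Gram matrix is positive definite was considered in [6], and later in [11, 17]; see [20] for general bounded matrices. For indefinite matrices, Lin and Lin [16] study convergence to stationary points, and Haasdonk [13] interprets these points geometrically. Viewing an indefinite matrix as a noisy Mercer matrix is the starting point of Luss and d'Aspremont [18]. They modify the training problem, as do the methods that repair estimated Gram matrices [23]. Here the problem (2) is left unchanged.

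Without the kernel and the labels, (2) describes the equilibria of a symmetric random Lotka–Volterra system. Methods of statistical physics predict a unique equilibrium for $\kappa>\sqrt2$ [10, 7, 5], and equilibria are counted by such methods in [21]. The rigorous uniqueness results that we know of require positive definiteness, that is $\kappa>2$; see [2]. Montanari and Richard [19] identified $\sqrt2$ as the maximum of a GOE form over nonnegative unit vectors. For linear $h$, expression (3) is the separability threshold of Candès and Sur [8].

Our first moment calculation is of the Kac–Rice type used to show that random landscapes are trivial [12]. Its extension to approximate critical points follows an idea of Huang and Sellke [14] for spherical spin glasses. Celentano, Fan and Mei [9] combined Kac–Rice with Gaussian comparison to prove local convexity. We need a version with inequality constraints that is uniform in the linear term, since that term will depend on the learned classifier.

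We recall the classical facts that we use [1, 3]. From now on, $Z$ also denotes a standard Gaussian vector in $\mathbb R^\ell$.

**Theorem (Gaussian tools).**

*(G1) Concentration. If $F$ is $L$-Lipschitz for the Frobenius norm, then $P(F(W)\ge EF(W)+u)\le e^{-\ell u^2/(4L^2)}$. If $F$ is $1$-Lipschitz for $|\cdot|$, then $P(F(Z)\ge EF(Z)+u)\le e^{-\ell u^2/2}$.*

*(G2) Sudakov–Fernique inequality. For a bounded function $F$ on any set of unit vectors,*
$$E\sup_a\,[-\langle a,Wa\rangle+F(a)]\le E\sup_a\,[2\langle Z,a\rangle+F(a)].$$

*(G3) Semicircle law. The spectral distribution of $W$ tends to the semicircle law $\mathrm{sc}$ on $[-2,2]$. For $\kappa>0$ and $0\le\phi\le1$, the function $D(\kappa,\phi)=\phi\int\log|\kappa+\sqrt\phi\,z|\,d\mathrm{sc}(z)$ is continuous, and*
$$\partial_\kappa D=\tfrac12\Big(\kappa-\sqrt{(\kappa^2-4\phi)_+}\Big),\qquad D\Big(\rho+\frac\phi\rho,\phi\Big)=\phi\log\rho+\frac{\phi^2}{2\rho^2}\quad(\rho>\sqrt\phi).$$

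In particular, (G1) and (G2) give $P(\|W\|>2+u)\le2e^{-\ell u^2/4}$.

### 3.2 Approximate Stationary Points

Fix $t\in\mathbb R^\ell$. An *$r$-solution* for $t$ is a triple $(S,a,\nu)$, where $S\subset\{1,\dots,\ell\}$, the vector $a\ge0$ is supported in $S$, the vector $\nu\ge0$ is supported outside $S$, and

$$|a|=1,\qquad|(\kappa+W)a-t-\nu|\le r.$$

Its parameters are

$$\xi=\langle t,a\rangle,\qquad\phi=\#S/\ell,\qquad\rho=\tfrac12\big(\xi+\sqrt{\xi^2+4\phi}\big).$$

Thus $\rho^2-\rho\xi=\phi$ and $\rho+\phi/\rho=\sqrt{\xi^2+4\phi}$.

Given $v\in[-1,1]^\ell$, we call the solution *$\varepsilon$-typical* if it has the following three properties.

**(T1)** $|\kappa-\sqrt{\xi^2+4\phi}|\le\varepsilon$.

**(T2)** The numbers $\rho-\langle1,w_2(t)\rangle^{1/2}$, $\ \langle v,\rho a-w_1(t)\rangle$ and $\langle v,1_S-w_0(t)\rangle$ lie in $[-\varepsilon,\varepsilon]$.

**(T3)** Every $e$ supported in $S$, with $\langle e,a\rangle=0$ and $|e|\le1$, satisfies
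$$\langle e,We\rangle\ge-2\sqrt\phi\,|e|^2-\varepsilon,\qquad\langle e,We\rangle\ge-\Big(\rho+\frac\phi\rho\Big)|e|^2+\rho\,\frac{\langle v,e\rangle^2}{|v_S|^2}-\varepsilon,$$
where $0/0=0$.

Property (T2) says that $\rho a$ looks like $(t+Z)_+$. Property (T3) says that $W$ behaves on $S$ as if $S$ had been chosen in advance. The next lemma shows that a lower bound $\xi\ge\xi_0>0$ forces all three properties.

**Lemma 2.** *Given $\kappa,\xi_0,\varepsilon>0$, there are $r,c>0$ and $\ell_0$ with the following property. For all $\ell\ge\ell_0$, $t\in\mathbb R^\ell$ and $v\in[-1,1]^\ell$, with probability at least $1-e^{-c\ell}$, every $r$-solution with $\xi\ge\xi_0$ is $\varepsilon$-typical.*

*Proof.* Constants in $O(\cdot)$ depend only on $\kappa$ and $\xi_0$. If $\|W\|\le3$ and $r\le1$, every $r$-solution has $|t_S|\le\kappa+4$. We may therefore restrict $\xi$ to $[\xi_0,\kappa+4]$.

*Step 1: three estimates.* We first find a constant $c_1>0$ that depends only on $\kappa,\xi_0,\varepsilon$. Put

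$$\Sigma(\xi,\phi)=D(\kappa,\phi)-\phi\log\rho+\tfrac12(\rho-\xi)^2-\tfrac14(\kappa-\xi)^2.$$

By (G3), $\Sigma$ vanishes when $\kappa=\sqrt{\xi^2+4\phi}$, and

$$\partial_\kappa\Sigma=\tfrac12\Big(\xi-\sqrt{(\kappa^2-4\phi)_+}\Big).$$

Since $\xi>0$, this derivative is positive before that value of $\kappa$ and negative after it. By compactness,

$$\Sigma\le0,\qquad\text{and}\quad\Sigma\le-c_1\ \text{ if (T1) fails with tolerance }\varepsilon/2. \tag{4}$$

Next fix $S$, $\xi$ and a nonzero $a\in\mathbb R^S$. Let $u$ be a unit vector of $\mathbb R^S\cap a^\perp$ along the projection of $v$, chosen arbitrarily if that projection vanishes. (If this space is $\{0\}$, (T3) is trivial.) For a unit vector $e$ of this space, $\langle v,e\rangle^2\le|v_S|^2\langle u,e\rangle^2$. With $z=(1-\langle u,e\rangle^2)^{1/2}$,

$$2\langle Z,e\rangle+\rho\langle u,e\rangle^2\le2|\langle Z,u\rangle|+2|Z_S|z+\rho(1-z^2)\le2|\langle Z,u\rangle|+\rho+|Z_S|^2/\rho.$$

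The right side has mean at most $\rho+\phi/\rho+2/\sqrt\ell$. Also $E|Z_S|\le\sqrt\phi$. By (G2) and (G1), after decreasing $c_1$,

$$P\big(\text{(T3) fails with tolerance }\varepsilon/2\big)\le e^{-c_1\ell} \tag{5}$$

for large $\ell$. This event depends only on the compression of $W$ to $a^\perp$, so it is independent of $Wa$.

Lastly, put $V=(t+Z)_+$. Let $\mathcal N$ be the event that at least one of the following occurs:

- one of $|V|$, $\langle v,V\rangle$, $\langle v,1_{V>0}\rangle$ differs by more than $\varepsilon/8$ from $\langle1,w_2(t)\rangle^{1/2}$, $\langle v,w_1(t)\rangle$, $\langle v,w_0(t)\rangle$ respectively;
- more than $\varepsilon\ell/8$ indices have $|t_i+Z_i|\le\varepsilon/16$.

By (G1) and Hoeffding's inequality we may also assume that $P(\mathcal N)\le e^{-2c_1\ell}$.

*Step 2: determinants.* Write $D(\phi)=D(\kappa,\phi)$, and let $f(z)=\frac12\log(z^2+\iota^2)$. By Dini's theorem, we can choose $\iota\in(0,1]$ so that

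$$\phi\int f(\kappa+\sqrt\phi\,z)\,d\mathrm{sc}(z)\le D(\phi)+c_1/8\qquad\text{for all }\phi\in[0,1].$$

The semicircle law gives $E\operatorname{tr}f(\kappa+W_{SS})\le\ell\,(D(\phi)+c_1/8+o(1))$, uniformly in $S$. This trace is $\sqrt\ell/\iota$-Lipschitz in $W$. By (G1), a deviation of order $\ell$ has probability exponentially small in $\ell^2$, which permits a union bound over $S$. Outside an event of exponentially small probability we thus have $\|W\|\le3$ and

$$\det\big((\kappa+W_{SS})^2+\iota^2\big)^{1/2}\le e^{\ell(D(\phi)+c_1/4)}\qquad\text{for all }S. \tag{6}$$

*Step 3: an atypical solution occupies volume.* Let $\gamma>0$ be small, and set $\omega=\gamma\iota$ and $r=\gamma\omega$. Take a grid of mesh $\gamma$ in $[\xi_0,\kappa+4]$. For a set $S$ and a grid value $\xi$, define $\rho$ from $(\xi,\phi)$. Let $\mathcal B(S,\xi)$ be the set of $(a,\nu)\in\mathbb R^S\times\mathbb R^{S^c}$ that satisfy

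$$\big||a|-1\big|,\ \ |\langle t,a\rangle-\xi|,\ \ |a_-|,\ \ |\nu_-|\ \le B\gamma,\qquad|t+\nu-\kappa a|\le B, \tag{7}$$

and for which one of (T1)–(T3), written with these $\xi$ and $\rho$, fails with tolerance $\varepsilon/2$. Here $a_-,\nu_-$ are negative parts, and $B=O(1)$ is large enough. With $p_\omega$ the density of $\omega Z$, define

$$\mathcal I=\sum_{S,\xi}e^{\ell D(\phi)}\int_{\mathcal B(S,\xi)}p_\omega\big((\kappa+W)a-t-\nu\big)\,da\,d\nu.$$

Suppose that the event of Step 2 holds and that $(S,a_0,\nu_0)$ is an atypical $r$-solution with $\langle t,a_0\rangle\ge\xi_0$. For small $\gamma$, the ball of radius $5\gamma$ around $(a_0,\nu_0)$ lies in $\mathcal B(S,\xi)$, where $\xi$ is the nearest grid value. Indeed, all the expressions in (T1)–(T3) change by $O(\gamma)$. For (T3), one projects the violating vector onto $a^\perp$.

For increments $(e,e')\in\mathbb R^S\times\mathbb R^{S^c}$, integrating first over $e'$ gives

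$$\int p_\omega\big((\kappa+W)e-e'\big)\exp\Big(-\frac{\ell\iota^2|e|^2}{2\omega^2}\Big)\,de\,de'=\det\big((\kappa+W_{SS})^2+\iota^2\big)^{-1/2}.$$

The Gaussian law proportional to this integrand has $E|e|^2\le\gamma^2$ and $E|e'|^2\le10\gamma^2$. At least half of its mass therefore lies in the ball of radius $5\gamma$. Moreover, for $|u_0|\le r$,

$$p_\omega(u_0+u)+p_\omega(u_0-u)\ge2e^{-\ell\gamma^2/2}p_\omega(u).$$

Together with (6), this gives

$$\mathcal I\ge\tfrac12e^{-\ell(c_1/4+\gamma^2/2)}. \tag{8}$$

*Step 4: the mean volume is smaller.* Fix $(a,\nu)$ satisfying (7), and put $u=t+\nu-\kappa a$. Then $\langle u,a\rangle=\xi-\kappa+O(\gamma)$. The vector $Wa$ is Gaussian with covariance $|a|^2(I+P_a)$, where $P_a$ is the projection onto $a$. Hence

$$Ep_\omega(Wa-u)\le p_1(u)\exp\big(\ell\,[\tfrac14(\kappa-\xi)^2+O(\gamma)]\big).$$

Change variables to $z=\rho a-\nu-t=(\rho-\kappa)a-u$. Then

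$$da\,d\nu=\rho^{-\phi\ell}\,dz,\qquad|z|^2=|u|^2+(\rho-\xi)^2-(\kappa-\xi)^2+O(\gamma),$$

and so

$$e^{\ell D(\phi)}\,Ep_\omega(Wa-u)\,da\,d\nu\le e^{\ell(\Sigma+O(\gamma))}p_1(z)\,dz. \tag{9}$$

We can thus regard $z$ as the Gaussian vector $Z$.

By (7), the sum of $(t_i+Z_i)^2$ over the symmetric difference of $S$ and $\{V>0\}$ is $O(\gamma^2\ell)$. Let $n(Z)$ count the sets $S$ with this property. Then

$$n(Z)\le e^{O(\gamma\ell)}\prod_i\big(1+e^{-(t_i+Z_i)^2/\gamma}\big).$$

Since $Ee^{-(t_i+Z_i)^2/\gamma}\le\sqrt\gamma$, we get $En(Z)^2\le e^{O(\sqrt\gamma\,\ell)}$.

For each such set, $|\rho a-V|=O(\gamma)$. Outside $\mathcal N$, the symmetric difference has at most $(\varepsilon/8+O(\gamma^2/\varepsilon^2))\ell$ elements. So for small $\gamma$, (T2) can fail with tolerance $\varepsilon/2$ only on $\mathcal N$. Combining this with (4), (5) and (9),

$$E\mathcal I\le O(1/\gamma)\,e^{O(\gamma\ell)}\,E\big[n(Z)(2e^{-c_1\ell}+1_{\mathcal N})\big]\le O(1/\gamma)\,e^{\ell(O(\sqrt\gamma)-c_1)},$$

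where the last step is the Cauchy–Schwarz inequality. For small $\gamma$, Markov's inequality shows that (8) has exponentially small probability. □

### 3.3 Uniqueness of the SVM Solution

**Theorem 3.** *Under the assumptions of §2.1, there is $\varepsilon_0>0$ such that, with probability tending to $1$, the following hold simultaneously for all $\Delta$ with $\|\Delta\|\le\varepsilon_0$ and all $C\in[1/(\varepsilon_0s),\infty]$.*

*(a) If $\kappa>2$, then $G$ is positive definite. If $\kappa<2$, it has at least $\varepsilon_0\ell$ negative eigenvalues.*

*(b) If $\kappa>2\sqrt\delta$, then (2) has exactly one stationary point, which is its global maximum.*

*(c) If $\kappa<2\sqrt\delta$ and $C=\infty$, then (2) is unbounded.*

*Suppose in addition that $\kappa>2\sqrt\delta$, $\|\Delta\|\to0$ and $Cs\to\infty$. Let $\tau_*$ be the root of $\sqrt\psi+\varphi/\sqrt\psi=\kappa$. Then, in probability:*

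*(d) The fraction of support vectors tends to $\varphi(\tau_*)$. The risk of the classifier $\operatorname{sign}(\sum_j\alpha_jy_jk(x_j,\cdot)+\beta)$, where $\beta$ is the offset, tends to the Bayes risk.*

*Proof.* Multiply $\alpha$ by $s$, and put $A=(y_iy_jK_{ij}/s)_{i,j}$. Conjugate $W$ and $\Delta$ by $\operatorname{diag}(y)$ and keep their names; $W$ is still a GOE matrix independent of the examples. The problem is now to minimize

$$F(\alpha)=\tfrac12\langle\alpha,Q\alpha\rangle-\langle1,\alpha\rangle,\qquad Q=A+\kappa+W+\Delta,$$

over $0\le\alpha\le Cs$ and $\langle y,\alpha\rangle=0$. For $h\in H$, write $yh=(y_ih(x_i))_i$. The Cauchy–Schwarz inequality in $H$ gives

$$|\langle u,yh\rangle|\le\|h\|_H\sqrt{s/\ell}\;\langle u,Au\rangle^{1/2}. \tag{10}$$

*Step 1: the Mercer part has few degrees of freedom.* Expand $k$ in an orthonormal basis of $H$. By Dini's theorem, $k$ is a kernel of finite rank plus a Mercer kernel with arbitrarily small diagonal. It follows that, uniformly in the examples,

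$$\log\det(I+uK)=o(\ell)\qquad\text{for every fixed }u>0. \tag{11}$$

In particular, only $o(\ell)$ eigenvalues of $K/s$ exceed any fixed positive number. With (G3) and the bound on $\|W\|$, this proves (a).

Define

$$\mathcal G=\{Ku/s+b1:\ |u|\le1,\ |b|\le\ell^2\}.$$

An ellipsoid with semi-axes $\theta_j$ has a $2\varepsilon$-net of size at most $\prod_{\theta_j\ge\varepsilon}(3\theta_j/\varepsilon)$. By (11), $\mathcal G$ has nets of size $e^{o(\ell)}$ at every fixed scale.

*Step 2: the good events.* Assume from now on that $\kappa>2\sqrt\delta$. By Lemma 1, choose $h_0\in H_0$ and $\xi_0>0$ with

$$2\big(Ew_2(-Yh_0(X))\big)^{1/2}\le\kappa-4\xi_0.$$

Enumerate the vectors $1$, $yh$, $1-yh$ and $(1-yh)^2$, for $h\in H_0$, as $v_1,v_2,\dots$, scaling each by a constant into $[-1,1]^\ell$. Let $\Lambda_1,\Lambda_2,\dots$ be dense in $C(\mathcal X\times[-\infty,\infty])$, each being Lipschitz in its second variable.

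For an integer $m$, let $r_m\le1/m$ and $c_m$ be given by Lemma 2 with $\varepsilon=1/m$. Let $\mathcal T_m$ consist of the vectors $t$ for which there are $\tau\in[0,\ell]$, $g\in\mathcal G$ and a set $U$ of at most $\varepsilon_m\ell$ indices such that

$$t=\tau1-yg\ \text{ outside }U,\qquad|t_U|\le\kappa+4.$$

Choose $\varepsilon_m\in(0,r_m/2]$ so small that, for large $\ell$, the set $\mathcal T_m$ has an $(r_m/2)$-net of size at most $e^{c_m\ell/2}$. This is possible by Step 1, because the exponential rate of the number of choices for $U$ and $t_U$ tends to $0$ with $\varepsilon_m$.

Let $\Omega_m$ be the event on which the following hold.

1. $\|W\|\le3$, and $\langle a,(\kappa+W)a\rangle\ge3\xi_0-2\langle a,yh_0\rangle$ for all unit vectors $a\ge0$.
2. The empirical law of $(x_i,\eta(x_i),y_i)$ is within Prokhorov distance $1/m$ of the true law.
3. $|\ell^{-1}\sum_i(1_{y_i=1}-\eta(x_i))\Lambda_j(x_i,g_i)|\le1/m$ for all $j\le m$ and $g\in\mathcal G$.
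4. For every $t$ in the net, every $r_m$-solution with $\xi\ge\xi_0$ is $(1/m)$-typical for $v_1,\dots,v_m$.

For fixed $m$, we have $P(\Omega_m)\to1$ as $\ell\to\infty$. Item 1 follows from (G2), the bound $\langle Z-yh_0,a\rangle\le|(Z-yh_0)_+|$, the law of large numbers and (G1). Item 2 is the law of large numbers. Item 3 follows from Step 1 and Hoeffding's inequality, conditionally on the $x_i$. Item 4 follows from Lemma 2 and a union bound, conditionally on the examples.

Steps 3 to 5 are deterministic. We take any sequence along which $m,\ell\to\infty$, the outcome lies in $\Omega_m$, $\|\Delta\|\le\varepsilon_m$ and $Cs\ge1/\varepsilon_m$. We pass to subsequences freely.

*Step 3: a priori bounds.* Item 1 and (10) give, for all unit vectors $a\ge0$,

$$\langle a,(\kappa+W+\Delta)a\rangle\ge3\xi_0-o(1)\big(1+\langle a,Aa\rangle^{1/2}\big). \tag{12}$$

So eventually $\langle a,Qa\rangle\ge2\xi_0$ for all such $a$, and $F$ is coercive on the feasible set.

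Let $\alpha$ be any stationary point. Then

$$Q\alpha-1+\beta y=\nu-\mu,$$

where $\nu\ge0$ is supported on $\{\alpha_i=0\}$ and $\mu\ge0$ is supported on $U=\{\alpha_i=Cs\}$. Both classes occur with positive frequency, so $\alpha\ne0$. Since $\langle\alpha,Q\alpha\rangle\le\langle1,\alpha\rangle$, we have $|\alpha|\le1/(2\xi_0)$. Hence eventually $\#U\le\varepsilon_m\ell$. Define

$$\tau=1/|\alpha|,\quad a=\tau\alpha,\quad g=K(ya)/s+\tau\beta1,\quad t=\tau1-yg-\tau\mu,\quad S=\{\nu_i=0\}.$$

Stationarity becomes

$$(\kappa+W+\Delta)a=t+\tau\nu. \tag{13}$$

In particular $|t_+|\le\kappa+4$ and $|t_S|\le\kappa+4$. Note that $U\subset S$.

The coordinates of $K(ya)/s$ are $O(\ell)$. Apply $t_i\le(\kappa+4)\sqrt\ell$ to one example of each class outside $U$. This gives $|\tau\beta|\le\ell^2$, so $g\in\mathcal G$.

The empirical law of $(x_i,\eta(x_i),y_i,g_i)$ converges along a subsequence to the law of some $(X,\eta(X),Y,\Gamma)$, with $\Gamma\in[-\infty,\infty]$. Item 3 gives

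$$P(Y=1\mid X,\Gamma)=\eta(X). \tag{14}$$

Thus $P(Y\Gamma\le0)\ge R$, and at least $(R-o(1))\ell$ indices have $t_i\ge\tau-1$. Since $|t_+|$ is bounded, so is $\tau$. In particular $t\in\mathcal T_m$.

Put $q=\langle a,Aa\rangle+\tau\langle\mu,a\rangle\ge0$. By (13),

$$\xi=\langle t,a\rangle=\langle a,(\kappa+W+\Delta)a\rangle=\tau\langle1,a\rangle-q. \tag{15}$$

So $q$ is bounded, and (12) shows that eventually $\tau\ge\xi\ge2\xi_0$.

The triple $(S,a,\tau\nu)$ is an $r_m$-solution for the net point nearest to $t$, and item 4 applies to it. The expressions in (T1)–(T3) are Lipschitz in $t$. They therefore hold for $t$ itself with tolerance $o(1)$, for each fixed $v_j$.

*Step 4: identification of the limit.* Keep the names $\tau,\xi,\phi,\rho,q$ for the limits of these quantities. By (T2), (10) and (15), for every $h\in H_0$,

$$\langle1,w_2(t)\rangle\to\rho^2,\qquad\langle1,w_0(t)\rangle\to\phi,\qquad\langle yh,w_1(t)\rangle\to0,\qquad\tau\langle1,w_1(t)\rangle\to\rho(\xi+q).$$

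The first two limits give $\langle t,w_1(t)\rangle\to\rho^2-\phi=\rho\xi$. By convexity,

$$w_2(\tau-yh)\ge w_2(t)+2w_1(t)(\tau-yh-t).$$

Average over the coordinates, pass to the limit, and minimize over $h\in H_0$. Lemma 1 gives $\psi(\tau)\ge\rho^2+2\rho q$.

In the other direction, $\#U=o(\ell)$, so weak convergence and (14) give

$$\rho^2\ge Ew_2(\tau-Y\Gamma)\ge\psi(\tau).$$

All these inequalities are therefore equalities, and

$$q=0,\qquad\Gamma=g_{\eta(X)}(\tau),\qquad\rho^2=\psi(\tau),\qquad\phi=\varphi(\tau). \tag{16}$$

By (T1), $\kappa=\rho+\phi/\rho=\sqrt{\xi^2+4\phi}$. Hence $\tau=\tau_*$, this root being unique by Lemma 1, and $\kappa>2\sqrt\phi$.

*Step 5: curvature.* We show that eventually $Q$ is positive definite on

$$\mathcal D=\{d:\ \langle y,d\rangle=0,\ \ d_i=0\text{ whenever }\nu_i>0\text{ or }\mu_i>0\}.$$

Suppose instead that unit vectors $d\in\mathcal D$ satisfy $\langle d,Qd\rangle\le0$ along a subsequence. Then $\langle d,Ad\rangle\le4$. Since $q=0$, the Cauchy–Schwarz inequality gives $\langle d,Aa\rangle\to0$.

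Take $h$ from part 3 of Lemma 1, and put $v=1-yh$. By (T2) and (16),

$$\tau^2\lim|v_S|^2<\psi(\tau)-\varphi(\tau)=\rho\xi. \tag{17}$$

By (10) and the definition of $t$, we have $\langle t,d\rangle=\tau\langle v,d\rangle+o(1)$. The same holds with $a$ in place of $d$, by (15).

Write $d=\theta a+e$, where $e\perp a$ is supported in $S$. Pass to limits, and let $z=\lim\langle v,e\rangle$ and $J=\lim\langle e,(\kappa+W)e\rangle$. Since $A$ is positive semidefinite, (13) gives

$$0\ge\theta^2\xi+2\theta\tau z+J.$$

By (T3),

$$J\ge(\kappa-2\sqrt\phi)(1-\theta^2),\qquad\rho z^2\le J\lim|v_S|^2.$$

The second inequality and (17) give $|\tau z|\le\chi\sqrt{\xi J}$ for some $\chi<1$. Hence

$$0\ge(1-\chi)(\theta^2\xi+J)>0,$$

a contradiction.

*Step 6: proof of (b).* There is an $m$ such that, for all large $\ell$, on $\Omega_m$, for all $\|\Delta\|\le\varepsilon_m$ and $Cs\ge1/\varepsilon_m$, the function $F$ is coercive and $Q$ is positive definite on $\mathcal D$ at every stationary point. Otherwise, one counterexample for each $m$ would form a sequence contradicting Steps 3 to 5. Take $\varepsilon_0\le\varepsilon_m$.

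By the second order sufficient condition, every stationary point is a strict local minimum of $F$. If two stationary points have the same sets $\{\nu_i>0\}$ and $\{\mu_i>0\}$, their difference $d$ lies in $\mathcal D$ and satisfies $\langle d,Qd\rangle=0$. They then coincide, so there are finitely many stationary points.

Let $\Pi$ be a projected gradient step of size $1/(1+\|Q\|)$. It is continuous, its fixed points are the stationary points, and it decreases $F$ by at least a constant times $|\Pi\alpha-\alpha|^2$. Every orbit is bounded, has steps tending to $0$, and has only stationary limit points. Every orbit therefore converges.

Around a stationary point $\alpha_*$, take a closed ball in which $\alpha_*$ is the only stationary point and the only minimizer. Consider the feasible points of the open ball where $F<F(\alpha_*)+\varepsilon$. This set shrinks to $\alpha_*$ as $\varepsilon\to0$, so for small $\varepsilon$ it is mapped into itself by $\Pi$. Hence the basin of $\alpha_*$ is open. The basins partition the feasible set, which is connected, so there is only one. This proves (b).

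The same argument by contradiction turns the limits of Step 4 into limits in probability when $\|\Delta\|\to0$ and $Cs\to\infty$.

*Step 7: proof of (c).* Apply the preceding steps with a parameter $\kappa'>2\sqrt\delta$, with $\Delta=0$ and $C=\infty$. By (15), (16) and $\varphi\ge\delta$, the resulting feasible unit vector satisfies

$$\langle a,(A+W)a\rangle\le\sqrt{\kappa'^2-4\delta}-\kappa'+o(1).$$

The bound approaches $-2\sqrt\delta$ as $\kappa'$ decreases to $2\sqrt\delta$. If $\kappa+\varepsilon_0<2\sqrt\delta$, we thus obtain a feasible ray on which $Q$ is negative.

*Step 8: proof of (d).* Item 4 also applies when $S$ is the support of $a$. This gives the fraction of support vectors.

The classifier is the sign of $\hat g=s^{-1}\sum_ja_jy_jk(x_j,\cdot)+\tau\beta$. The sum has $H$-norm $(\ell\langle a,Aa\rangle/s)^{1/2}=o(\sqrt\ell)$. For a bounded Lipschitz loss and a ball of radius $B$ in $H$, empirical and expected losses differ uniformly by $O\big((B+\sqrt{\log(1/p)})/\sqrt\ell\big)$, with probability $1-p$ [4]. A union bound over a grid of polynomial size handles the offset. Apply this to the loss

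$$|2\eta(x)-1|\cdot\min\big\{1,\ \big(1-(2\eta(x)-1)\hat g(x)/\gamma\big)_+\big\}.$$

Its expectation bounds the excess risk. Its empirical mean converges to its expectation with $\Gamma$ in place of $\hat g$. Since $\Gamma$ has the sign of $2\eta(X)-1$, this limit tends to $0$ with $\gamma$. □

## 4 Results

**Training set size.** Fix $\lambda$ and let $\sigma$ be small. Diagonal dominance, the criterion of [6], can hold only for $\ell=O(1/\sigma)$. Positive definiteness lasts until $\ell\approx\lambda^2/(4\sigma^2)$. Uniqueness lasts until

$$\ell\approx\frac1\delta\cdot\frac{\lambda^2}{4\sigma^2}.$$

The gain is at least a factor $2$. Taking $h=\pm\sqrt{2\log(1/R)}$ in (3), with the Bayes sign, gives

$$\delta\le R\,\big(\tfrac32+2\log(1/R)\big).$$

The gain is therefore unbounded as $R\to0$. When labels are flipped with probability $3\%$, evaluating (3) gives $\delta\approx0.116$, a gain of about $8.6$.

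**Matching kernels.** Here is a stylized setting in which (1) is produced by matching. Image $i$ shows the object $x_i$ and has $M$ windows, each containing $N$ features $(x_i,z)$. The clutter vectors $z$ are independent standard Gaussian vectors of $\mathbb R^d$. The local Mercer kernel is $k(x,x')+z\cdot z'/\sqrt d$.

Features are matched one to one within corresponding windows, either optimally or by the winner-take-all rule of [6]. The matching kernel is the average value of the matched pairs. Its diagonal is of order $\sqrt d$, so we reset it, and the question is how low it may be set.

Let $\mu_N$ and $\sigma_N^2>0$ be the mean and variance of the average matched value in an $N\times N$ standard Gaussian matrix.

**Corollary 4.** *Fix $N$. Let $M\to\infty$ with $M=O(\ell)$, and let $d$ grow sufficiently fast with $\ell$. Replace the diagonal of the matching Gram matrix by*

$$k(x_i,x_i)+\mu_N+\kappa\,\sigma_N\sqrt{\ell/M}.$$

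*With probability tending to $1$, the hard margin dual has one stationary point if $\kappa>2\sqrt\delta$, and it is unbounded if $\kappa<2\sqrt\delta$. For $\kappa<2$, the matrix has order $\ell$ negative eigenvalues.*

*Proof.* The term $k(x_i,x_j)$ is common to all pairs of features, so it does not affect the matching. For fixed $\ell$ and $M$, the products $z\cdot z'/\sqrt d$ converge jointly to independent standard Gaussian variables as $d\to\infty$. Both matching rules are continuous almost everywhere. For large enough $d$, the off-diagonal entries can thus be coupled, with negligible error in operator norm, to

$$k(x_i,x_j)+\mu_N+\sigma\zeta_{ij},\qquad\sigma=\sigma_N/\sqrt M.$$

The $\zeta_{ij}$, $i<j$, are independent normalized sums of $M$ i.i.d. variables with all moments finite. By the central limit theorem, quantile coupling with standard Gaussian variables leaves independent centered errors whose fourth moments tend to $0$.

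By Latała's inequality [15], an $\ell\times\ell$ matrix with independent centered entries, of fourth moments at most $\varepsilon^4$, has expected norm $O(\varepsilon\sqrt\ell)$. We apply it to the upper triangle. The diagonal of $W$ also has norm $o(1)$. Hence the Gram matrix equals (1), with $\|\Delta\|\to0$ in probability, plus a constant matrix. That constant matrix has rank at most one and vanishes from (2), because $\sum y_i\alpha_i=0$. □

**Lotka–Volterra systems.** Removing the kernel and the labels gives the threshold predicted in [10, 7, 5].

**Corollary 5.** *Consider the system $\dot\alpha_i=\alpha_i\big(1-\kappa\alpha_i-(W\alpha)_i\big)$. With probability tending to $1$, if $\kappa>\sqrt2$, all trajectories with positive initial values converge to the same equilibrium. If $0<\kappa<\sqrt2$, some such trajectory is unbounded.*

*Proof.* Repeat the proof of Theorem 3 with $A=0$, $C=\infty$ and no equality constraint. Now $t=\tau1$, and item 1 holds with $h_0=0$ when $\kappa>\sqrt2$. Property (T2) directly gives

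$$\rho^2=w_2(\tau),\qquad\phi=w_0(\tau)\ge\tfrac12.$$

Inequality (17) holds with $v=1$, because $\tau w_0(\tau)<w_1(\tau)$. So $F$ is coercive with one stationary point when $\kappa>\sqrt2$. By Step 7, it is unbounded below when $\kappa<\sqrt2$.

The function $F$ decreases strictly along non-constant trajectories, and almost surely there are finitely many equilibria. Bounded trajectories therefore converge. The limit of a positive trajectory satisfies $(Q\alpha)_i\ge1$ for every $i$, since otherwise $\alpha_i$ would grow exponentially. This limit is thus the stationary point of $F$.

If $F$ is unbounded below, start from a positive point where $F$ is smaller than at every equilibrium. That trajectory cannot be bounded. □

## 5 Conclusion

For a noisy universal kernel, uniqueness of the SVM solution is governed by the overlap of the classes. It persists well after the Gram matrix has lost positiveness, and for the hard margin it persists until the problem becomes unbounded. Tuning the kernel until the matrix is positive definite therefore asks for more than the guarantee requires.

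The result has three limits. The noise must be Gaussian up to a small error in operator norm, which we verified for matching kernels only in the model of §4. Small values of $Cs$ are not covered. Finally, the risk in Theorem 3(d) is that of the classifier evaluated with the noiseless kernel.
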